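# The Implicit Internal Model of Data-enabled Predictive Repetitive Control under Noise and Self-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-enabled Predictive Repetitive Control (DeePRC) contains no explicit disturbance model and has to infer one from data. This paper determines how much of a periodic disturbance that implicit model misses when the data are noisy. The plant is assumed to have an exact finite-lag predictor, and inputs are computed once per period. White open-loop excitation leaves a fraction of the disturbance unpredicted, regardless of the amount of data. Training on the controller's own data can make this fraction arbitrarily small. For unconstrained DeePRC with a one-period horizon and a stable nominal loop, exactly one predictor reproduces itself from infinite closed-loop data. If the past window exceeds the lag and the disturbance calls for a control action, the missed fraction is asymptotically proportional to the dither amplitude, and a bound with a sharp constant is given. With known feedthrough, bounded second moments and a compact input set containing the ideal inputs, online learning without dither has excess cost $O(\sqrt{T\log T})$ over $T$ periods. In a scalar case study with a two-period horizon, the effect is lost above an exact threshold on the input weight.

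## I. INTRODUCTION

Periodic disturbances limit the performance of many rotating and scanning machines. Repetitive control removes them by placing a generator of periodic signals in the feedback loop [1], as the internal model principle prescribes [2].

DeePRC [3] aims for the same effect without a parametric model. Following [4], it lifts a linear periodically time-varying (LPTV) plant to a time-invariant one, which makes the disturbance constant. It then applies the least-squares predictor of closed-loop data-enabled predictive control [5]. The justification in [3] is a fundamental lemma for noise-free data, and the performance observed with noise is attributed to an implicit internal model.

Other data-driven methods build in knowledge of the disturbance. Examples are affine representations [6], exosystem bases [7] and offset-free formulations [8]. A constant regressor, in particular, removes the error studied below from the infinite-data predictor. The present subject is the unmodified method. For such methods, closed-loop data are mostly analysed as a source of bias [9], [10].

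Three older ideas are closely related. A finite linear predictor shrinks a sinusoid in noise [11], and Lemma 1 below is a version of this fact. Self-tuning regulators can compensate unmodelled coloured noise through their own past actions [12], although the convergence theory in [13] requires a positive-real condition that excludes the unit root created by a constant disturbance. In economics, Sargent [14, Ch. 6] observed that a misspecified forecaster can use a unit root to imitate a mean.

These works leave open how accurate the implicit model of DeePRC is, and what happens to it when the controller generates its own training data. The contributions, under the assumptions stated with each result, are:

1. The predictor that reproduces itself exists, is unique, and follows from one eigenvalue problem (Theorem 1).
2. Its error vanishes linearly with the dither, with an exact constant (Theorem 2). The controller uses its past inputs to store its estimate of the disturbance, and dither corrupts that storage.
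3. The same mechanism yields a finite-data guarantee without dither (Theorem 3).
4. A longer prediction horizon can destroy the mechanism (Theorem 4).

Section II fixes the model and notation. Section III develops the general results, Section IV treats a scalar case study, and Section V concludes.

## II. PRELIMINARIES

### A. Periodic System Model

Consider the LPTV plant
$$
\begin{aligned}
x_{k+1}&=A_kx_k+B_ku_k+F_kd_k+K_ke_k,\\
y_k&=C_kx_k+D_ku_k+G_kd_k+e_k,
\end{aligned}
$$
whose matrices and disturbance $d_k$ have period $P$. From here on, $u_j$ and $y_j$ stack the samples of period $j$. The *window* $z_j$ stacks the pairs $(u_i,y_i)$ for $j-p\le i<j$. The lifted plant is assumed to satisfy
$$
y_j=\Theta z_j+Du_j+c+e_j, \tag{1}
$$
where $\Theta$ acts only on the most recent $\ell\le p$ periods. The vector $c\neq0$ is the effect of the disturbance. The lifted noise $e_j$ is i.i.d. with zero mean and covariance $\Sigma_e\succ0$.

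Equation (1) holds if the product of the matrices $A_k-K_kC_k$ over $\ell$ periods is zero. This is the exact form of the truncation commonly made in subspace predictive control. The case $\ell=0$ means $\Theta=0$, so that dynamics act only within a period.

### B. Notation and Definitions

Write $s_e:=c^\top\Sigma_e^{-1}c$ for the disturbance-to-noise ratio of one period. A matrix is called stable if its spectral radius is below one, and $(\cdot)^\dagger$ is the pseudoinverse.

The window evolves as
$$
z_{j+1}=Sz_j+E_uu_j+E_y(\Theta z_j+c+e_j). \tag{2}
$$
Here $S$ is the nilpotent shift, $E_uu$ places $(u,Du)$ in the newest slot, and $E_yy$ places $(0,y)$ there. The pair $(S,[E_u\;E_y])$ is controllable and remains so under any feedback.

DeePRC regresses $y_j$ on $(z_j,u_j)$ by least squares, which gives a *predictor*
$$
\hat y_j=\hat\Theta z_j+\hat Du_j.
$$
It iterates this predictor over $f$ periods and minimizes the sum of $\|\hat y\|_Q^2+\|u\|_R^2$, with $Q,R\succeq0$. Of the two implementations described in [3], this paper uses the one that applies the whole first period of inputs. Constraints are absent except in Section III-D, so the control law is linear in $z_j$.

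A dither $\eta_j$ is added to the input. It is i.i.d. and independent of the noise, with zero mean and covariance $\delta^2I$. Except in Section III-D, $\delta>0$. Put
$$
N:=E_y\Sigma_eE_y^\top+\delta^2E_uE_u^\top .
$$

**Definition 1. (Self-consistency):** A predictor is *self-consistent* if it defines a unique DeePRC law, this law stabilizes (2), and least squares on infinitely many data from the dithered loop returns the same predictor.

## III. THE IMPLICIT INTERNAL MODEL

This section first reduces the implicit model to one scalar estimate. It then determines that estimate for self-consistent predictors, and finally turns to online learning.

### A. Shrinkage of the Learned Disturbance

**Lemma 1.** *Let $u_j$ be a fixed linear function of $z_j$ plus dither, and let the loop be stable. Denote the stationary mean, covariance and second moment of $z_j$ by $\mu$, $\Sigma$ and $\Omega$. With infinite data,*
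$$
\hat D=D,\qquad \hat\Theta=\Theta+cw^\top,\qquad w=\Omega^{-1}\mu .
$$
*With $a_j:=w^\top z_j$ and $\xi_j:=1-a_j$, the prediction error is $c\,\xi_j+e_j$, and*
$$
\mathbb E[\xi_jz_j]=0,\qquad 
\mathbb E\xi_j=\mathbb E\xi_j^2=\varepsilon:=\frac1{1+\mu^\top\Sigma^{-1}\mu}. \tag{3}
$$
*For a stable plant with $u_j=\eta_j$, the number $\varepsilon$ has a positive lower bound that is independent of $\delta$. If also $\ell=0$, then $\varepsilon=1/(1+ps_e)$.*

*Proof.* Controllability gives $\Sigma\succ0$. By ergodicity, least squares converges to the $L^2$ projection onto the span of $(z_j,u_j)$, which is also the span of $(z_j,\eta_j)$. The noise $e_j$ is orthogonal to this span, and $\eta_j$ is orthogonal to both $z_j$ and the constant $1$. Hence the only term of (1) that is replaced by a nonzero approximation is $c\cdot1$, and the projection of $1$ is $a_j$. Orthogonality and the Sherman–Morrison formula give (3).

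In open loop, let $\mu_y$ and $\Sigma_y\succ0$ be the mean and covariance of $p$ consecutive outputs for $u\equiv0$. For any vector $v$ with output part $v_y$,
$$
(v^\top\mu)^2=(v_y^\top\mu_y)^2\le(\mu_y^\top\Sigma_y^{-1}\mu_y)\,v^\top\Sigma v .
$$
Thus $\mu^\top\Sigma^{-1}\mu\le\mu_y^\top\Sigma_y^{-1}\mu_y$ for every $\delta$. If $\ell=0$, the window is equivalent to $p$ zero-mean inputs and $p$ independent copies of $c+e$, so $\mu^\top\Sigma^{-1}\mu=ps_e$. ∎

The implicit model is therefore an estimate $a_j$ of the amplitude of the training waveform. The *missed fraction* $\varepsilon$ is both its bias and its mean squared error. More open-loop data do not help, because each estimate uses only $p$ noisy periods.

### B. Training on the Controller's Own Data

In closed loop, past inputs depend on earlier estimates and so carry information from outside the window. The following setting permits an exact analysis.

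**Assumption 1.** Either $f=1$ and $H:=D^\top QD+R\succ0$, or $f$ is arbitrary, $R=0$, $Q\succ0$ and $D$ is invertible. With $L:=H^{-1}D^\top Q$, the nominal closed-loop matrix
$$
\Phi:=S+(E_y-E_uL)\Theta
$$
is stable.

In both cases a predictor with $\hat D=D$ gives $u_j=-L\hat\Theta z_j+\eta_j$. In the second case this is because the optimizer sets every predicted output to zero. For $\hat\Theta=\Theta+cw^\top$, the loop becomes
$$
z_{j+1}=\Phi z_j+b\,a_j+g\,\xi_j+E_ye_j+E_u\eta_j, \tag{4}
$$
where $g:=E_yc$ and $b:=g-E_uLc$. Define
$$
z^\circ:=(I-\Phi)^{-1}b,\qquad h:=(I-\Phi)^{-1}g .
$$
The vector $z^\circ$ is the mean window under the controller that knows $c$. With $\mathcal L(Z):=\sum_{i\ge0}\Phi^iZ(\Phi^i)^\top$, let
$$
\begin{aligned}
W_e&:=\mathcal L(E_y\Sigma_eE_y^\top),\qquad W_u:=\mathcal L(E_uE_u^\top),\\
X&:=\mathcal L(gg^\top-z^\circ g^\top-gz^{\circ\top}),
\end{aligned}
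$$
and
$$
M(\varepsilon):=\begin{bmatrix}1-\varepsilon&\varepsilon h^\top\\ \varepsilon h&W_e+\delta^2W_u+\varepsilon X\end{bmatrix}. \tag{5}
$$

**Theorem 1 (The self-consistent predictor).** *Under Assumption 1, there is exactly one self-consistent predictor for each $\delta>0$. Its missed fraction is*
$$
\varepsilon(\delta)=\max\{\varepsilon\ge0:\ M(\varepsilon)\succeq0\}\in(0,1),
$$
*which is nondecreasing in $\delta$. The mean window satisfies $\mu-z^\circ=\varepsilon(\delta)(h-z^\circ)$.*

The key is that the normal equations (3) eliminate $w$ from the moment equations of the loop.

*Proof.* For any real $\varepsilon$, stability of $\Phi$ gives a unique solution $(\mu,\Omega)$ of
$$
\begin{aligned}
\mu&=\Phi\mu+(1-\varepsilon)b+\varepsilon g,\\
\Omega&=[\,b\;\;\Phi\,]\,\Gamma\,[\,b\;\;\Phi\,]^\top+\varepsilon gg^\top+N,\qquad
\Gamma:=\begin{bmatrix}1-\varepsilon&\mu^\top\\ \mu&\Omega\end{bmatrix}.
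\end{aligned} \tag{6}
$$

First, $\Gamma$ is shown to be congruent to $M(\varepsilon)$. The first equation gives $\mu=(1-\varepsilon)z^\circ+\varepsilon h$. Let
$$
U:=\begin{bmatrix}1&0\\-z^\circ&I\end{bmatrix}.
$$
Then $U\Gamma U^\top$ has the same first row as $M(\varepsilon)$. Call its lower right block $Y$. The definition of $Y$, and the second equation of (6) with $[\,b\;\;\Phi\,]U^{-1}=[\,z^\circ\;\;\Phi\,]$, give respectively
$$
\begin{aligned}
\Omega&=(1-\varepsilon)z^\circ z^{\circ\top}+\varepsilon(z^\circ h^\top+hz^{\circ\top})+Y,\\
\Omega&=(1-\varepsilon)z^\circ z^{\circ\top}+\varepsilon(z^\circ h^\top\Phi^\top+\Phi hz^{\circ\top})+\Phi Y\Phi^\top+\varepsilon gg^\top+N .
\end{aligned}
$$
Subtracting and using $h-\Phi h=g$ yields
$$
Y-\Phi Y\Phi^\top=N+\varepsilon(gg^\top-z^\circ g^\top-gz^{\circ\top}).
$$
Hence $U\Gamma U^\top=M(\varepsilon)$.

Controllability gives $M(0)\succ0$, while $M(1)\not\succeq0$ because $h\ne0$. Since $M$ is affine, there is an $\varepsilon_*\in(0,1)$ such that $M$ is positive definite on $[0,\varepsilon_*)$, singular and positive semidefinite at $\varepsilon_*$, and not positive semidefinite beyond it.

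For uniqueness, take any self-consistent predictor. It has the form given in Lemma 1. By (3), $\xi_j$ is orthogonal to $(a_j,z_j)$, whose second moment is $\Gamma$. Taking moments in (4) therefore gives (6). Since $a_j=w^\top z_j$, the matrix $\Gamma$ is singular and positive semidefinite. Thus $\varepsilon=\varepsilon_*$, which fixes $\mu$, $\Omega$ and $w$.

For existence, solve (6) at $\varepsilon=\varepsilon_*$, so that $\Gamma\succeq0$. To see that $\Omega\succ0$, suppose $\Omega v=0$. Each term in the second equation of (6) then vanishes on $v$. From $v^\top Nv=0$ follows $v^\top[E_u\;E_y]=0$, so $b^\top v=0$ and $\Phi^\top v=S^\top v$. The first term now gives $\Omega S^\top v=0$. Repeating the argument shows $v^\top S^i[E_u\;E_y]=0$ for all $i$, and hence $v=0$.

Set $w:=\Omega^{-1}\mu$. Singularity of $\Gamma$ means $w^\top\mu=1-\varepsilon_*$. Consequently, if $z_j$ has moments $(\mu,\Omega)$, then
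$$
\mathbb E[\xi_jz_j]=0,\qquad \mathbb E\xi_j=\mathbb E\xi_j^2=\varepsilon_*,
$$
and (4) and (6) show that $z_{j+1}$ has the same moments.

The covariance $\Sigma=\Omega-\mu\mu^\top$ is positive definite because $\mu^\top\Omega^{-1}\mu<1$. It satisfies
$$
\Sigma=\Phi_w\Sigma\Phi_w^\top+N,\qquad \Phi_w:=\Phi-E_uLc\,w^\top,
$$
where $\Phi_w$ is the actual closed-loop matrix. Lyapunov's theorem and controllability show that $\Phi_w$ is stable. The stationary moments are therefore $(\mu,\Omega)$, and Lemma 1 returns $(\Theta+cw^\top,D)$.

Lastly, $M(\varepsilon)$ is nondecreasing in $\delta$, and hence so is $\varepsilon_*$. ∎

Computing $1/\varepsilon(\delta)$ amounts to finding the largest generalized eigenvalue of the pair $(M(0)-M(1),M(0))$. When $R=0$ and $D$ is invertible, $y_j=c\,\xi_j+e_j+D\eta_j$, so the periodic error left in the output is exactly $\varepsilon(\delta)c$.

### C. The Effect of Dither

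By Theorem 1, less excitation never harms the self-consistent model. The next theorem shows that its error vanishes with the excitation.

**Theorem 2 (Sharp dependence on the dither).** *Let Assumption 1 hold, with $q:=p-\ell\ge1$ and $Lc\neq0$.*

*(i) For every $\delta>0$,*
$$
\varepsilon(\delta)\le2\sin\Big(\frac{\pi}{4q+2}\Big)\frac{\delta}{\|Lc\|\sqrt{s_e}} . \tag{7}
$$

*(ii) As $\delta\to0$, $\varepsilon(\delta)/\delta\to\kappa\in(0,\infty)$, where*
$$
\kappa^{-2}=\max_{0\ne v\in\ker W_e}\frac{v^\top XW_e^\dagger Xv}{v^\top W_uv}. \tag{8}
$$

*(iii) If $\ell=0$, the ratio of the two sides of (7) tends to one as $\delta\to0$.*

*Proof.* For (i), define two scalar readings of period $i$:
$$
\begin{aligned}
m_i&:=s_e^{-1}c^\top\Sigma_e^{-1}(y_i-Du_i-\Theta z_i)=1+\tilde e_i,\\
r_i&:=-\|Lc\|^{-2}(Lc)^\top(u_i+L\Theta z_i)=a_i+\tilde\eta_i .
\end{aligned}
$$
The white noises $\tilde e_i$ and $\tilde\eta_i$ have variances $1/s_e$ and $\tau^2:=\delta^2/\|Lc\|^2$. If $1\le j-i\le q$, both readings are linear functions of $z_j$, so they are orthogonal to $\xi_j$.

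Use these readings for $0\le i<q$, and set $r_q:=a_q$. For $0\le i<j\le q$, orthogonality gives
$$
\begin{aligned}
\mathbb E[r_jr_i]&=\mathbb E[a_jr_i]=\mathbb Er_i=1-\varepsilon,\\
\mathbb E[r_j\tilde e_i]&=\mathbb E[a_jm_i]-\mathbb Ea_j=\varepsilon .
\end{aligned}
$$
Causality gives $\mathbb E[r_j\tilde e_i]=0$ for $i\ge j$. Moreover, $\mathbb Er_i^2=1-\varepsilon+\tau^2$ for $i<q$, and $\mathbb Er_q^2=1-\varepsilon$.

The vectors $\Delta:=(r_{i+1}-r_i)_{i=0}^{q-1}$ and $\tilde e:=(\tilde e_i)_{i=0}^{q-1}$ thus satisfy
$$
\mathbb E[\Delta\tilde e^\top]=\varepsilon I,\qquad \mathbb E[\Delta\Delta^\top]=\tau^2T_q .
$$
Here $T_q$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Its least eigenvalue is $4\sin^2(\pi/(4q+2))$, with the positive eigenvector $(\sin(i\pi/(2q+1)))_{i=1}^q$. If $v$ is this eigenvector normalized to unit length, the Cauchy–Schwarz inequality gives
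$$
\varepsilon=\mathbb E[(v^\top\Delta)(v^\top\tilde e)]\le\tau\sqrt{\lambda_{\min}(T_q)/s_e},
$$
which is (7).

For (ii), split the window space into $\operatorname{im}W_e$ and $\ker W_e$, indexed by 1 and 2. Every $v\in\ker W_e$ satisfies $v^\top\Phi^ig=0$ for all $i\ge0$. Hence $h_2=0$ and $X_{22}=0$. Also $(W_u)_{22}\succ0$, because $W_e+W_u\succ0$.

Put $\varepsilon=t\delta$ in (5), and divide the rows and columns belonging to $\ker W_e$ by $\delta$. As $\delta\to0$, the result converges to
$$
\begin{bmatrix}1&0&0\\0&(W_e)_{11}&tX_{12}\\0&tX_{21}&(W_u)_{22}\end{bmatrix}.
$$
By a Schur complement, this limit is positive definite for $t<\kappa$ and has a negative eigenvalue for $t>\kappa$. Here $\kappa\in(0,\infty]$ is given by (8), with $\kappa=\infty$ if the kernel is trivial or the maximum is zero. Theorem 1 implies $\varepsilon(\delta)/\delta\to\kappa$, and (i) excludes $\kappa=\infty$.

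For (iii), use the coordinates $(u_i,y_i-Du_i)$ in each slot. The quotient in (8) is unaffected, because $Xv\in\operatorname{im}W_e$. Now $\Phi=S$, and every slot of $z^\circ$ equals $(-Lc,c)$. The kernel of $W_e$ consists of weights $v_1,\dots,v_p$ on the inputs at lags $1,\dots,p$. For such weights,
$$
v^\top W_uv=\sum_{i=1}^p\|v_i\|^2,\qquad
Xv=\sum_{i=1}^pS^{i-1}g\sum_{k\ge i}v_k^\top Lc .
$$
Therefore
$$
v^\top XW_e^\dagger Xv=s_e\sum_{i=1}^p\Big(\sum_{k\ge i}v_k^\top Lc\Big)^2 .
$$
The triangular matrix of ones has squared norm $1/\lambda_{\min}(T_p)$. It follows that $\kappa^{-2}=s_e\|Lc\|^2/\lambda_{\min}(T_p)$, which proves (iii). ∎

The readings explain the result. Each $m_i$ is a fresh but noisy measurement of the amplitude. Each $r_i$ is the controller's earlier estimate, recovered from its own input up to the dither. Passing this estimate from window to window gives a finite-window predictor a memory that lengthens as the dither decreases.

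### D. Online Learning Without Dither

The preceding results describe a fixed point with infinite data. This subsection shows that the same storage mechanism operates along a single learning trajectory. As in the original self-tuning regulator [12], the coefficient of the current input is held fixed, here at its true value.

Let $f=1$ and $\delta=0$. At period $j\ge1$, let $\hat\Theta_j$ minimize
$$
\|\hat\Theta\|_F^2+\sum_{1\le i<j}\|y_i-Du_i-\hat\Theta z_i\|^2 .
$$
Choose $u_j$ to minimize $\|\hat\Theta_jz_j+Du\|_Q^2+\|u\|_R^2$ over a compact convex set $\mathcal U$, and take $u_0\in\mathcal U$.

The ideal input is $u_j^*:=-L(\Theta z_j+c)$. Given the past, the expected stage cost of $u_j$ exceeds that of $u_j^*$ by $\|u_j-u_j^*\|_H^2$.

**Theorem 3 (Finite data).** *Suppose that $H\succ0$, $p>\ell$, $\sup_j\mathbb E\|z_j\|^2<\infty$, and $u_j^*\in\mathcal U$ almost surely for all $j\ge0$. Then*
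$$
\sum_{j=1}^T\mathbb E\|u_j-u_j^*\|_H^2=O(\sqrt{T\log T}).
$$

*Proof.* Norms of input vectors are $H$-norms, and $C$ denotes constants independent of $T\ge2$ and of $\gamma$ below. Write $\zeta_j:=u_j-u_j^*$ and $\nu:=\mathbb E\|Le_j\|^2$.

The input $u_j$ is the $H$-projection onto $\mathcal U$ of $\tilde u_j:=-L\hat\Theta_jz_j$. Hence $\|\zeta_j\|\le\|\tilde u_j-u_j^*\|$ and $\|\zeta_j\|\le C$. By linearity, $\tilde u_j$ is the ridge prediction of
$$
t_j:=-L(y_j-Du_j)=u_j^*-Le_j .
$$

Let $V_j:=I+\sum_{1\le i\le j}z_iz_i^\top$ and $\omega_j:=z_j^\top V_j^{-1}z_j\in[0,1)$. Adding sample $j$ raises the minimum ridge cost by $(1-\omega_j)\|t_j-\tilde u_j\|^2$. This is the standard recursive least-squares identity (see, e.g., [15]). Thus, for every matrix $\Psi$,
$$
\sum_{j=1}^T(1-\omega_j)\|t_j-\tilde u_j\|^2\le\|H^{1/2}\Psi\|_F^2+\sum_{j=1}^T\|t_j-\Psi z_j\|^2 . \tag{9}
$$
Furthermore, $\sum_j\omega_j\le\log\det V_T$, whose expectation is at most $C\log T$ by Jensen's inequality.

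For $\gamma\in(0,1]$, define $\Psi$ by
$$
\begin{aligned}
\Psi z_j:={}&-L\Theta z_j+(1-\gamma)(u_{j-1}+L\Theta z_{j-1})\\
&-\gamma L(y_{j-1}-Du_{j-1}-\Theta z_{j-1}).
\end{aligned}
$$
This is a linear function of $z_j$ because $p>\ell$, and $\|\Psi\|_F\le C$. Substitution gives
$$
t_j-\Psi z_j=-Le_j-(1-\gamma)\zeta_{j-1}+\gamma Le_{j-1},
$$
and these three terms are orthogonal in expectation.

Put $J:=\sum_{j=1}^T\mathbb E\|\zeta_j\|^2$. The expected right side of (9) is at most
$$
\nu T+(1-\gamma)^2J+\gamma^2\nu T+C .
$$
Since $\omega_j$, $\tilde u_j$ and $u_j^*$ are determined before $e_j$, the expected left side is at least $\nu T+J-C\log T$. Using $1-(1-\gamma)^2\ge\gamma$ gives
$$
J\le\gamma\nu T+C\gamma^{-1}\log T .
$$
The choice $\gamma=\sqrt{\log T/T}$ completes the proof. ∎

For $\ell=0$, the moment and admissibility conditions reduce to $-Lc\in\mathcal U$, given a fixed initial window. For $\ell>0$ they are additional restrictions on the plant. By comparison, for $\ell=0$ the unconstrained controller with the frozen open-loop predictor loses $\|Lc\|_H^2/(1+ps_e)$ in every period.

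## IV. CASE STUDY

Consider the scalar plant $y_j=u_j+c+e_j$, with noise variance $\sigma^2$, window $p=1$ and weight $Q=1$.

### A. One-Period Horizon

Here $L=1/(1+R)$, and $\det M(\varepsilon)=0$ reduces to
$$
\frac{\varepsilon}{1-\varepsilon}+\frac{L^2c^2}{\delta^2}\,\varepsilon^2=\frac{\sigma^2}{c^2}.
$$
Take $c=\sigma=1$ and $R=0$. Open-loop training misses half of the disturbance. The self-consistent predictor misses about $9.5\%$ at $\delta=0.1$ and about $1.0\%$ at $\delta=0.01$.

### B. Two-Period Horizon

A predictor that reads the disturbance from past inputs also predicts that changing the input will change the disturbance. With $f\ge2$ and $R>0$, the optimizer acts on this false dependence. The next result shows that the horizon condition in Assumption 1 cannot simply be dropped.

**Theorem 4 (A threshold on the input weight).** *For the scalar plant above, let $f=2$.*

*(i) If $R>1/4$, then for every $\delta>0$ every self-consistent predictor satisfies*
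$$
\frac{s_e\,\varepsilon}{1-\varepsilon}\ge1-\frac1{2\sqrt R}.
$$

*(ii) If $0<R<1/4$, then for all sufficiently small $\delta$ there is a self-consistent predictor with $\varepsilon=O(\delta)$.*

*Proof.* By Lemma 1, a self-consistent predictor has the form $\hat y_j=u_j+\pi_j$, with
$$
\pi_j=ca_j=\alpha(y_{j-1}-u_{j-1})+\beta u_{j-1}.
$$
Its prediction of $\pi_{j+1}$ is $\alpha\pi_j+\beta u_j$. Put $\rho:=R/(1+R)$. After minimization over the second input, the cost is
$$
(u_j+\pi_j)^2+Ru_j^2+\rho(\alpha\pi_j+\beta u_j)^2 .
$$
Hence $u_j=-L\pi_j+\eta_j$, where now
$$
L=\frac{1+\rho\alpha\beta}{1+R+\rho\beta^2}. \tag{10}
$$
Orthogonality of $\xi_j$ to $y_{j-1}-u_{j-1}$ gives the first relation below, and the mean of $\pi_j$ gives the second:
$$
\alpha=s_e\varepsilon,\qquad \vartheta:=-L\beta=1-\frac{s_e\varepsilon}{1-\varepsilon}. \tag{11}
$$
Since $\alpha>0$, equation (10) implies
$$
\vartheta\le\frac{|\beta|}{1+R+\rho\beta^2}\le\frac1{2\sqrt R},
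$$
which proves (i).

For (ii), note that the proofs of Theorems 1 and 2 apply to the law $u_j=-L\hat\Theta z_j+\eta_j$ for any fixed gain $L$ with stable $\Phi$. Here $\Phi=0$. Each $L>0$ therefore yields a stable loop that reproduces its own predictor and satisfies (11). Its missed fraction is continuous in $L$, being the reciprocal of a largest generalized eigenvalue. By (7), it is $O(\delta)$ uniformly on compact subsets of $(0,\infty)$.

This predictor is self-consistent for $f=2$ exactly when (10) holds, that is, when
$$
(1+R)L^2-L+\rho\,\vartheta(\vartheta+\alpha)=0 .
$$
As $\delta\to0$, the left side converges locally uniformly to $(1+R)L^2-L+\rho$. For $0<R<1/4$, this quadratic has two distinct positive roots. The intermediate value theorem then provides a solution in a fixed compact subset of $(0,\infty)$ for all small $\delta$. ∎

## V. CONCLUSIONS AND FUTURE WORK

With noisy data, the implicit internal model of DeePRC is a shrunken estimate of the amplitude of the training waveform. White open-loop data leave an error that more data cannot remove. Under the conditions of Theorem 2, the self-consistent predictor has an error proportional to the dither, because the controller's past inputs act as its memory. The scalar case study shows that a longer horizon combined with an input penalty can erase this memory.

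Convergence of repeated retraining to the self-consistent predictor has not been proved here, and Theorem 3 covers online learning only with known feedthrough and admissible ideal inputs. Further open cases are plants without an exact finite-lag predictor, general multivariable horizons with an input penalty, and the sample-by-sample implementation simulated in [3].

## REFERENCES

[1] S. Hara, Y. Yamamoto, T. Omata, and M. Nakano, "Repetitive control system: A new type servo system for periodic exogenous signals," *IEEE Trans. Autom. Control*, vol. 33, no. 7, 1988.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] R. Dinkla, T. Oomen, S. P. Mulders, and J.-W. van Wingerden, "Data-enabled predictive repetitive control," arXiv:2408.15210, 2024.

[4] R. Li, J. W. Simpson-Porco, and S. L. Smith, "Data-driven model predictive control for linear time-periodic systems," arXiv:2203.16423, 2022.

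[5] R. Dinkla *et al.*, "Closed-loop data-enabled predictive control and its equivalence with closed-loop subspace predictive control," arXiv:2402.14374, 2024.

[6] A. Padoan, J. Eising, and I. Markovsky, "From time series to affine systems," arXiv:2510.22089, 2025.

[7] W. Liu, G. Wang, and L. Xie, "Data-driven output regulation via predictive control," arXiv:2611.18020, 2026.

[8] L. Heinze Faro, Y. Nie, and P. Trodden, "Offset-free data-driven predictive control: Implicit and explicit disturbance formulations," arXiv:2611.12666, 2026.

[9] Y. Wang, Y. Qiu, M. Sader, D. Huang, and C. Shang, "Data-driven predictive control using closed-loop data: An instrumental variable approach," arXiv:2309.05916, 2023.

[10] K. Moffat, F. Dörfler, and A. Chiuso, "The bias of subspace-based data-driven predictive control," arXiv:2507.02468, 2025.

[11] B. Widrow *et al.*, "Adaptive noise cancelling: Principles and applications," *Proc. IEEE*, vol. 63, no. 12, 1975.

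[12] K. J. Åström and B. Wittenmark, "On self tuning regulators," *Automatica*, vol. 9, 1973.

[13] L. Guo and H.-F. Chen, "The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers," *IEEE Trans. Autom. Control*, vol. 36, no. 7, 1991.

[14] T. J. Sargent, *The Conquest of American Inflation*. Princeton University Press, 1999.

[15] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, 2001.
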